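# Connected k-Means on Wide Grids with Holes: A Constant Factor for Two Clusters, Near-Linear Hardness for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected clustering groups measurements taken at physical locations into contiguous regions of similar values. Hillebrand et al. showed that on $n$-vertex grid graphs with holes, its $k$-means version is NP-hard to approximate within $n^{1/2-\varepsilon}$. Their reduction uses a growing number of clusters and passages that are one vertex wide. We determine what remains of this hardness when $k$ is fixed and all passages are wide. Call a four-neighbor grid with holes *$s$-wide* if it is assembled from cells of a rectangular mesh of spacing at least $s$, without purely diagonal contacts.

For all fixed $k\ge3$, $s$ and $\varepsilon>0$, connected $k$-means on $s$-wide grids is NP-hard to approximate within $n^{1-\varepsilon}$, even for one-dimensional data. This exponent is optimal. For width $n^\delta$ with fixed $\delta<1/2$, the lower bound is still $n^{1-2\delta-\varepsilon}$. The reason is that three clusters can wind into a spiral that fills a passage of any width. For $k=2$ no such bound is possible unless P = NP: we give a polynomial-time constant-factor approximation on all $10$-wide grids, for any number of holes and any data dimension.

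## 1 Introduction

Clustering spatial data often comes with the requirement that each cluster be a contiguous region. This is modeled by a *connectivity graph* on the input points, in which every cluster has to induce a connected subgraph [11]. The graph need not be related to the distances between the measured values, and on general graphs this makes sum-based objectives very hard to approximate [9].

Motivated by sea level geodesy, Hillebrand et al. [15] introduced *Connected Subspace Clustering*, where each cluster is fitted by an $m'$-dimensional affine subspace. Their connectivity graph is a grid from which land has been removed. They prove a lower bound of $\Omega(n^{1/2-\varepsilon})$ on such graphs already for $m'=0$, which is connected $k$-means. The reduction starts from vertex-disjoint paths and spends one cluster and one dimension on every terminal pair. It depends on bottlenecks through which only one cluster fits.

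Such bottlenecks seem easy to assume away. A strait that is a thousand vertices wide should leave room for three clusters. We show that this intuition is right for two clusters and wrong for three.

### 1.1 Our Contributions

*(i)* For fixed $k\ge3$, we prove that connected $k$-means on grids with holes of any fixed width is NP-hard to approximate within $n^{1-\varepsilon}$, even on the real line. The exponent cannot be improved. The factor $n^{1/2-\varepsilon}$ of [15] persists at width $n^{1/4}$.

*(ii)* For $k=2$, we give a constant-factor approximation on $10$-wide grids. Thus neither our lower bound nor that of [15] extends to two clusters on these graphs, unless P = NP.

*(iii)* We show the same jump for connectivity repair, where a fragmented labeling is to be made connected with few label changes.

A short consequence of [6] covers $m'\ge1$ and completes the following table. It lists the ratios achievable in polynomial time on $s$-wide grids, for any fixed $s\ge10$, assuming P ≠ NP.

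| | $m'=0$ | fixed $m'\ge1$ |
|---|---|---|
| $k=2$ | constant | no finite ratio |
| fixed $k\ge3$ | $O(n)$, but not $n^{1-\varepsilon}$ | no finite ratio |

### 1.2 Application

In [15], the vertices are ocean grid points and the holes are land. Sampling a rectilinear land mask $s$ times more finely produces an $s$-wide grid, provided the mask has no purely diagonal contacts. One might hope that high resolution therefore permits approximation guarantees, for instance for the step in which a heuristic reconnects fragmented clusters. Our lower bound shows that width alone does not suffice once there are three regions. All our results concern the worst case, and the constant in our algorithm is too large for practical use.

### 1.3 Related Work

*Connected clustering:* Drexler et al. [8] give an $O(\log^2k)$-approximation for connected $k$-center. Eube et al. [9] prove $n^{1-\varepsilon}$-hardness for connected $2$-median on general graphs, and their proof extends to $2$-means. Much better ratios are known for overlapping clusters [5, 9] and for bounded treewidth [10]. We are not aware of an earlier constant-factor approximation for two disjoint clusters, even on rectangular grids.

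*Convex recoloring:* The repair problem is known under this name [16]. It is NP-hard on grids for every fixed number $k\ge2$ of colors [4], and strong inapproximability results are known outside the grid setting [17].

*Two colors in the plane:* Bereg et al. [2] approximate non-crossing Steiner trees for colored points. Van Goethem et al. [13] characterize when two colors can both be connected if shared grid cells may be subdivided. These are the closest precursors of our algorithm. In our problem, existing regions are free to use, may be deleted at a price, and cannot be subdivided. Merging cycles by local flips is a standard technique for Hamiltonian cycles in grids [18].

*Tools for hardness:* We reduce from Tree-Residue Vertex-Breaking [7]. The idea of representing its solutions by thickened trees comes from [6, 7]. Lifting three colors to an integer height function is classical for proper colorings of grids, whose rigidity is studied in [1]. Gray et al. [14] relate local extrema of terrains to disjoint connected subgraphs. Our new ingredient is the spiral, which lets three clusters act as arbitrarily many height levels.

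## 2 Problem Definition, Hardness and Algorithmic Overview

**Definition 2.1 (Wide grid).** Let $s\ge2$. Take horizontal and vertical lines with integer coordinates such that parallel lines are at distance at least $s$. Their closed bounded cells are *tiles*. Let $\Omega$ be a connected finite union of tiles in which the tiles containing any given point are linked through common sides. The lattice points and unit lattice segments in $\Omega$ form an *$s$-wide grid* $G=(V,E)$. We write $n=|V|$.

The boundary of $\Omega$ consists of disjoint cycles of $G$, called *coasts*. Every face of $G$ is a unit square or is bounded by a coast. Rectangular grids with side lengths at least $s$ are $s$-wide.

**Definition 2.2 (Connected $m'$-subspace $k$-clustering [15]).** Given $G$ and points $x_v\in\mathbb R^m$ for $v\in V$, partition $V$ into $k$ connected clusters. Minimize the sum of squared distances from the points to the best-fit $m'$-dimensional affine subspaces of their clusters. The case $m'=0$ is *connected $k$-means*.

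As in the reduction of [15], points may coincide. A coloring of $V$ is *connected* if every color class is connected or empty.

**Lemma 2.3.** *In a connected coloring, no face has four vertices colored $a,b,a,b$ in cyclic order with $a\ne b$. At most two faces contain all of three given colors.*

*Proof.* In the first case, a path of color $a$ and a path of color $b$ would have to cross. For the second, place a new vertex in each of three such faces and contract the three classes. This gives a planar $K_{3,3}$. ∎

### 2.1 Hardness

The following theorem is our main result. Its proof is in Appendix A.1.

**Theorem 2.4.** *Fix $k\ge3$, $0<\delta<1/2$ and $\varepsilon>0$. Connected $k$-means is NP-hard to approximate within $n^{1-2\delta-\varepsilon}$ on $n^\delta$-wide grids with holes, even for $m=1$. For $k=3$, the values $0,1,2$ suffice. In particular, for every fixed $s$, the problem is NP-hard to approximate within $n^{1-\varepsilon}$ on $s$-wide grids.*

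The last exponent is optimal, as observed in [9] for $k$-median. An optimal $k$-means solution has $k$-center radius at most $2\sqrt{\mathrm{OPT}}$. Hence the algorithm of [8] returns a clustering of cost $O(n\log^4k)\cdot\mathrm{OPT}$.

For subspaces of positive dimension, holes are not needed. We derive the next statement from [6] in Appendix A.2.

**Proposition 2.5.** *For fixed $k\ge2$, $m'\ge1$ and $s$, it is NP-hard to decide whether the optimal cost is zero, even on $s$-wide rectangular grids with $m=m'+1$.*

### 2.2 Establishing Connectivity

The *repair distance* of a coloring is the least number of vertices that must be recolored, using the same palette, to make it connected.

**Theorem 2.6.**
*(a) Given a two-coloring of a $10$-wide grid with repair distance $r$, one can find in polynomial time a connected two-coloring that differs from it in at most $10^6r$ vertices.*

*(b) For three colors and all fixed $s$ and $\varepsilon>0$, the repair distance on $s$-wide grids is NP-hard to approximate within $n^{1-\varepsilon}$.*

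### 2.3 Algorithmic Framework

For two clusters, we first connect each color separately and allow the two sets to overlap. We then remove the overlap by repainting a number of constant-size tiles proportional to the repair distance.

**Theorem 2.7.** *Connected $2$-means on $10$-wide grids has a polynomial-time constant-factor approximation. The factor is independent of $n$, $m$ and the number of holes.*

## 3 An Algorithm for Two Connected Clusters

We reduce clustering to repair (Section 3.1), compute overlapping clusters (Section 3.2), and make them disjoint (Section 3.3). A valid mesh is given by the lines through the coast segments. By refining it, we assume that all tile sides have length between $10$ and $19$. A tile then has at most $400$ vertices.

### 3.1 Basic Algorithm

For every pair $c_1,c_2$ of input points, color each vertex by its nearest center and apply Theorem 2.6(a). If one class is empty, split off a leaf of a spanning tree, which does not increase the cost. Return the best clustering found.

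*Proof of Theorem 2.7.* Replacing the centroid of a cluster by a random member doubles its expected cost. So for some pair $c_1,c_2$, the optimal clusters cost at most $2\,\mathrm{OPT}$ with these centers. Let $\Delta=\|c_1-c_2\|$, and let $r$ be the repair distance of the nearest-center coloring.

Every vertex on which the optimum disagrees with this coloring pays at least $\Delta^2/4$. Thus $r\Delta^2\le8\,\mathrm{OPT}$. In our solution, each vertex pays at most twice its squared distance to the nearest center, plus $2\Delta^2$ if it was recolored. The total is at most $(4+16\cdot10^6)\,\mathrm{OPT}$. ∎

### 3.2 Initial Clustering

In the rooted prize-collecting Steiner tree problem, one seeks a tree containing the root that minimizes its edge cost plus the penalties of the omitted vertices. For nonnegative costs and penalties, it has a polynomial-time $2$-approximation [12].

**Lemma 3.1.** *Given $S\subseteq V$, one can compute a connected or empty set $S'$ with $|S'\triangle S|\le8|S^*\triangle S|$ for every connected or empty $S^*$.*

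*Proof.* Give cost $0$ to edges inside $S$ and cost $1$ to all other edges. Give penalty $1$ to the vertices of $S$ and $0$ to the rest. A tree $T$ rooted in $S$ has value at least $|V(T)\triangle S|$, since each of its vertices outside $S$ has a parent edge of cost $1$. As degrees are at most four, a spanning tree of $S^*$ has value at most $4|S^*\triangle S|$. Try all roots in $S$. Also try the empty set, which covers the case $S^*\cap S=\emptyset$. ∎

### 3.3 Methods for Establishing Connectivity

Let $R$ and $B$ be the current red and blue classes. Let $F$ be the set of bichromatic edges, viewed as a subgraph of the planar dual. We use two standard facts:

- An edge set is a cut of $G$ exactly when every face contains an even number of its edges.
- If $F$ is a single dual cycle, then $R$ and $B$ are connected.

A *checkerboard* is a unit square with four bichromatic edges. A corner of a tile $T$ is *blocked in $T$* if both edges of $T$ at that corner are bichromatic. The next lemma is proved in Appendix A.3.

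**Lemma 3.2.** *Given a two-coloring and a set $U$ of tiles, one can recolor their interior vertices in polynomial time so that the following holds for every $T\in U$. The tile $T$ has no checkerboard, and one component $K_T$ of $F$ contains all bichromatic edges of $T$, except possibly those at corners blocked in $T$.*

The following criterion turns this local statement into a global one.

**Lemma 3.3.** *Let $X\subseteq V$ be such that $R\cup X$ and $B\cup X$ are connected. Suppose that for each component $Y$ of $G[X]$, the bichromatic edges with an endpoint in $Y$ lie in one component of $F$. Then $F$ is connected or empty.*

*Proof.* Otherwise, let $F_1$ be a component of $F$ and let $F_2=F\setminus F_1\neq\emptyset$. Both are cuts, so there are functions $f_i:V\to\mathbb Z_2$ that change exactly across $F_i$. The sum $f_1+f_2$ is constant on each color class.

Consider two consecutive red vertices on a path in $R\cup X$. They are adjacent, or they are joined through a single component of $G[X]$. In either case, one of $f_1,f_2$ is constant between them. Since the sum agrees at the two vertices, both functions agree. Thus $(f_1,f_2)$ is constant on $R$, and likewise on $B$. All bichromatic edges then change the same functions, a contradiction. ∎

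**Algorithm 1: Repairing a two-coloring**

1. Apply Lemma 3.1 to both input classes, obtaining $R'$ and $B'$. If one of them is empty, color everything with the other color and stop. Otherwise, add uncovered vertices one at a time to an adjacent set until $R'\cup B'=V$. Color $R'$ red and the rest blue. Set $X=R'\cap B'$.
2. On each coast, recolor as few vertices as possible so that at most two of its edges are bichromatic. Add the recolored vertices to $X$.
3. Let $U_0$ be the set of tiles that meet $X$ or contain a checkerboard. Add their vertices to $X$. Recolor every corner of such a tile whose edges in $G$ are all bichromatic.
4. Let $U$ be the set of tiles that intersect a tile of $U_0$. On every side shared by two tiles of $U$, choose a middle vertex. Recolor it if both edges of that side at the vertex are monochromatic. Add these middle vertices and the interiors of all tiles of $U$ to $X$.
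5. Apply Lemma 3.2 to $U$.

*Proof of Theorem 2.6(a).* All steps take polynomial time. In Step 2, one can try all positions of the two edges.

*Cost.* Fix a connected coloring $\chi^*$ at distance $r$ from the input. Lemma 3.1 shows that Step 1 changes at most $16r$ vertices and gives $|X|\le16r$. The coloring is then within $17r$ of $\chi^*$.

By Lemma 2.3, $\chi^*$ has at most two bichromatic edges on each coast. As coasts are disjoint, Step 2 changes at most $17r$ vertices. Now $|X|\le33r$, and the distance to $\chi^*$ is at most $34r$.

Since $\chi^*$ has no checkerboard and each vertex lies in at most four tiles, we get $|U_0|\le4(33r+34r)=268r$. Moreover, $|U|\le9|U_0|$. The total number of changes is at most $16r+400\cdot9\cdot268r\le10^6r$.

*The sets $R\cup X$ and $B\cup X$ stay connected.* After Step 1 they equal $R'$ and $B'$. Recoloring inside $X$ does not affect them. They also remain connected if we add to $X$ a connected set that meets $X$ or contains an endpoint of a bichromatic edge. This covers Step 3.

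In Step 2, every maximal recolored arc contains an endpoint of a previously bichromatic edge. Otherwise, undoing the changes on that arc would give a cheaper valid choice.

In Step 4, each $T\in U$ shares a vertex with a tile of $U_0$. All tiles at this vertex belong to $U$ and are linked through common sides. Their interiors and middle vertices therefore join the interior of $T$ to the old set $X$.

*The final set $F$ is connected or empty.* If two tiles of $U$ share a side, Step 4 provides a bichromatic edge on it away from the corners. Hence they have the same component $K_T$. For $x\in X$, all tiles containing $x$ are in $U$, so they have a common component $K(x)$. Adjacent vertices share a tile, so $K(x)$ is constant on each component of $G[X]$.

Let $e$ be a bichromatic edge at $x\in X$. If $e$ is not incident to a tile corner, then $e\in K(x)$ by Lemma 3.2.

Otherwise, $e$ is incident to a corner $d$. Then $x$ is neither an interior nor a middle vertex. So $x$ lies in a tile of $U_0$, and this tile contains $d$. By Step 3, some edge at $d$ is monochromatic, and later steps do not change $d$ or its neighbors. Rotate around $d$ through its tiles, from $e$ to the first monochromatic edge. Consecutive bichromatic edges on the way share a square. The last of them lies in a tile in which $d$ is not blocked. Thus $e\in K(d)=K(x)$, and Lemma 3.3 applies.

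*The output is connected.* After Step 2, no coast gains a bichromatic edge. All checkerboards present before Step 5 lie in tiles of $U$, so none remains. Every face therefore has degree $0$ or $2$ in $F$. Hence $F$ is empty or a single cycle. ∎

## 4 Conclusion

On $10$-wide grids, connected $k$-means has a constant-factor approximation for $k=2$, while for every fixed $k\ge3$ it is NP-hard to approximate within $n^{1-\varepsilon}$. With two colors, boundary curves can be merged by local changes. With three, many parallel curves can have the same orientation, so they do not cancel and instead use up the width of a strait.

Our lower bound for $m'=0$ needs holes. We leave open the approximability for fixed $k\ge3$ on grids without holes. We also do not know whether the exponent $1-2\delta$ is optimal for $\delta>0$, or how far the width $10$ can be reduced.

## A Theory

### A.1 Proofs for hardness of connected $k$-means on wide grids

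*Breaking* a vertex of a multigraph replaces it by one new leaf for each incident edge end. Unbroken vertices are *kept*, and the resulting multigraph is the *residue*. The following problem is NP-complete [7].

**Problem A.1 (Planar 4-regular Tree-Residue Vertex-Breaking).** Given a planar $4$-regular multigraph $H$, decide whether some set of vertices can be broken so that the residue is a tree.

We may assume that $H$ is connected and that its number $N$ of vertices is large. Let $\kappa=1400$. The construction has integer parameters $M\ge40$ and $s\ge\max(\kappa N,k)$.

**The drawing.** Compute a crossing-free orthogonal drawing of $H$ on an $O(N)\times O(N)$ grid [3], subdividing loops and parallel edges for this purpose. Place three copies side by side. In each copy, draw a vertical stem from the middle of a lowest horizontal segment down to a common horizontal segment. The three chosen edges, the stems and this segment form the *trunk*.

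Scale the resulting drawing $\Gamma$ so that it consists of $O(N^2)$ edges of the grid with spacing $M$. Let $W$ be the set of its $3N$ points that represent vertices of $H$. The *box* of a copy is its bounding box enlarged by $10$. The boxes are disjoint, and the boundary of each is crossed only by its stem.

**The graph.** Let $d$ denote the $\ell_\infty$ distance. There are three kinds of land:

- An *island* $w+[-3,3]^2$ for each $w\in W$.
- The *ridges*, which are the components of $\{z:d(z,\Gamma)\le1,\ d(z,W)\ge4\}$. There is one for the trunk and one for every other edge.
- The *mainland* $\{z:d(z,\Gamma)\ge2,\ d(z,W)\ge4\}$.

Let $\Omega$ be the closure of the rest. It consists of a *ring* $3\le d(z,w)\le4$ around each island and *channels* of width one along the ridges.

```
R . M M M M M
R . M M M M M      The unit tiles to the upper right of a point w.
R . M M M M M
. . . . M M M      I = island     R = ridge
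I I I . M M M      M = mainland   . = tile of Ω
I I I . . . .
I I I . R R R
```

In coordinates centered at $w$, the segment from $(3,0)$ to $(4,0)$ and its three rotations are the *ridge straits* of $w$. They join the island to the four ridges. The segment from $(3,3)$ to $(4,3)$ and its three rotations are the *corner straits*. They join the island to the mainland and divide the ring into four sectors, one for each ridge end.

Now scale everything by $s$. We obtain an $s$-wide grid $G$ with $Ms^2\le n=O(N^2Ms^2)$. Each strait is a path with $s$ edges. On each side of every ridge there is a straight piece of channel of length at least $Ms/2$. The input coloring is

$$\ell(v)=d(v,\text{ridges})\bmod 3 .$$

Along a cross-section of a channel, from ridge to mainland, it reads $0,1,2,0,1,2,\dots$.

Fix one straight piece of channel along the trunk, with local coordinates $[0,2s]\times[0,s]$ and the ridge along row $0$. For $1\le i\le k-3$, the vertex $(s+i,0)$ is an *outlier* with value $in$. Every other vertex has value $x_v=\ell(v)$.

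We first show that yes-instances can be repaired cheaply.

**Lemma A.2.** *If $H$ is a yes-instance, then the non-outliers can be partitioned into three connected classes labeled $0,1,2$ that disagree with $\ell$ on $O(Ns^2)$ vertices.*

*Proof.* Use the same solution in all three copies. Together with the trunk, their residues form a tree. Let $A$ be the union of the ridges, the kept islands, and the rectangles that extend each ridge end straight to its island if that island is kept. Then $A$ is a thickened tree and hence a simple polygon.

For $0\le j\le s$, let $Z_j$ be the boundary of the $j$-neighborhood of $A$. Different ridges ending at a broken vertex are at distance at least $3s$, so enlarging $A$ by up to $s$ creates no new contacts. Thus $Z_0,\dots,Z_s$ are disjoint cycles of $G$. They cover all vertices outside the rings, and there $\ell\equiv j\pmod 3$ on $Z_j$. Give $Z_j$ the label $j\bmod3$.

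In the fixed piece of channel, $Z_j$ runs along row $j$. Remove the labels strictly between columns $0$ and $2s$. Each $Z_j$ becomes a path with ends $(0,j)$ and $(2s,j)$. For $0\le j\le s-3$, give label $j\bmod3$ to the path

$$(0,j)\to(s-j,\,j)\to(s-j,\,j+3)\to(2s,\,j+3).$$

These paths are disjoint, because they lie on translates of one monotone staircase by multiples of $(-1,1)$. They avoid the outliers. They link $Z_j$ to $Z_{j+3}$, so each label now forms a connected spiral.

The graph without the outliers is connected. We can therefore attach its unlabeled vertices to adjacent classes one at a time. Disagreements with $\ell$ occur only in the $3N$ rings and in the fixed piece, each of which has $O(s^2)$ vertices. ∎

Next we show that no-instances need many changes.

**Lemma A.3.** *If $H$ is a no-instance, then every connected coloring $\chi:V\to\{0,1,2\}$ disagrees with $\ell$ on at least $Ms^2/(\kappa N)$ vertices.*

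*Proof.* Suppose that there are fewer disagreements. We construct a solution for $H$.

*A height function.* For a directed edge $uv$, let $\omega(uv)\in\{-1,0,1\}$ be congruent to $\chi(v)-\chi(u)$ modulo $3$. Around a face with at most two colors, $\omega$ sums to zero. By Lemma 2.3, at most two faces have three colors. So one of the three boxes contains no such face.

Let $G'$ be the part of $G$ in this box. It is connected, and each of its bounded faces is a face of $G$ inside the box. Hence there is a function $g:V(G')\to\mathbb Z$ with $g(v)-g(u)=\omega(uv)$ on all edges. Two vertices of $G'$ have the same color exactly when their heights agree modulo $3$.

*The heights of the coasts.* By Lemma 2.3, a coast has at most two bichromatic edges for each pair of colors, and so at most six in total. Since $H$ is connected, every vertex, edge and face of this copy has a connected piece of coast in $G'$, on an island, a ridge and the mainland, respectively. On each piece, $g$ varies by at most $6$.

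For each edge of the copy and each incident face, there are at least $Ms/2$ disjoint cross-sections from the ridge to the mainland. One of them contains fewer than $2s/(\kappa N)$ disagreements. An edge of this cross-section whose endpoints agree with $\ell$ has $\omega=1$. Each disagreement affects two edges, each by at most $2$. Thus $g$ increases along the cross-section by an amount between $s-8s/(\kappa N)$ and $s$.

The incidence graph of the edges and faces of $H$ is connected and has $3N+2\le5N$ nodes. Normalize $g$ to be zero at some vertex of a ridge coast, and follow paths in this incidence graph. The accumulated error is at most $5N(6+8s/(\kappa N))\le70s/\kappa=s/20$. Therefore

$$|g|\le s/20\ \text{ on ridge coasts},\qquad |g-s|\le s/20\ \text{ on mainland coasts}.\tag{1}$$

*Rounding the islands.* Keep a vertex of $H$ if $g\le s/2$ somewhere on the coast of its island, and break it otherwise. On a path with $s$ edges and end heights $\alpha,\beta$, all heights lie between $(\alpha+\beta-s)/2$ and $(\alpha+\beta+s)/2$. With (1), this gives

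$$g<0.8s\ \text{ on ridge straits of kept vertices},\tag{2}$$

$$g>0.2s\ \text{ on corner straits of broken vertices}.\tag{3}$$

*No vertex is trapped.* Call $u\in V(G')$ *trapped* if every path in $G'$ from $u$ to the boundary of the box contains a vertex of height different from $g(u)$. Heights are constant along monochromatic paths in $G'$. Since color classes are connected, the class of a trapped vertex $u$ lies entirely in $G'$ and has the single height $g(u)$.

However, by (1), $g$ takes every integer value between $s/20$ and $19s/20$. At least two of these values are congruent to $g(u)$ modulo $3$. So no vertex is trapped.

*The residue is a tree.* Suppose that it has a cycle. This is a cycle of $H$ through kept vertices, and its drawing meets $\Omega$ only in ridge straits of kept vertices. It encloses a face of $H$. By (1) and (2), any vertex on the mainland coast of that face is trapped, a contradiction.

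Suppose that the residue is disconnected. Choose an edge in a component that does not contain the trunk edge. Deleting the corner straits of the broken vertices cuts each of their rings into its four sectors. In the remaining graph, the channels of two ridges are connected only if the corresponding edges lie in the same component of the residue. Only the channels of the trunk reach the boundary of the box. By (1) and (3), any vertex on the ridge coast of the chosen edge is trapped, again a contradiction.

Thus $H$ is a yes-instance, contrary to our assumption. ∎

*Proof of Theorems 2.4 and 2.6(b).* In a yes-instance, make each outlier a singleton and use Lemma A.2 with centers $0,1,2$. The cost is $O(Ns^2)$.

In a no-instance, suppose that a feasible clustering costs less than $\theta=Ms^2/(8\kappa N)$. Note that $\theta<n$. A cluster containing an outlier and another point costs at least $(n-2)^2/2>n$, so all outliers are singletons.

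Each of the values $0,1,2$ occurs at least $Ms^2/8$ times. Each must therefore have a center at distance less than $1/2$, since otherwise the cost is at least $Ms^2/32>\theta$. Label the three remaining clusters accordingly. A vertex whose label differs from $\ell$ pays at least $1/4$, so there are at most $4\theta$ such vertices.

Attach the outliers to adjacent clusters. We obtain a connected three-coloring with at most $4\theta+k<Ms^2/(\kappa N)$ disagreements. This contradicts Lemma A.3.

The gap between the two cases is thus $\Omega(M/N^2)$. For $k=3$, Lemmas A.2 and A.3 give the same gap for the repair distance of $\ell$.

It remains to choose the parameters. We may assume $\varepsilon<1-2\delta$. Fix an integer $L\ge12/\varepsilon$ and set

$$b=\lceil\delta L\rceil+2,\qquad a=L-2b-3,\qquad s=N^b,\qquad M=N^a .$$

Then $a-3\ge(1-2\delta)L-12>0$. For large $N$, the conditions on $M$ and $s$ hold and $n\le N^L$. So the reduction is polynomial, and $s\ge n^\delta$. The gap exceeds

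$$N^{a-3}\ge N^{(1-2\delta-\varepsilon)L}\ge n^{1-2\delta-\varepsilon}.$$

The claims for fixed width follow by taking $\delta$ small, since a wider grid is also $s$-wide. ∎

### A.2 Proof of Proposition 2.5

By [6, Theorem 2], it is NP-hard to decide whether a partial black and white coloring of a square grid extends to a connected coloring. In that reduction, the side length and the numbers of black and white vertices grow with the instance. We may thus assume that all three exceed $km'+s$. Append $k-2$ rows, indexed by $3,\dots,k$.

In $\mathbb R^{m'+1}$, consider the hyperplanes $A_1=\{y_1=0\}$, $A_2=\{y_2=0\}$, and $A_i=\{y_1=i\}$ for $3\le i\le k$. Place the uncolored vertices of the square grid at the origin. Place the black vertices on $A_1$, the white vertices on $A_2$, and row $i$ on $A_i$. In each hyperplane, use points of a moment curve that avoid the other hyperplanes, so that any $m'+1$ of them are affinely independent.

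A connected extension gives a clustering of cost zero. Conversely, suppose that the cost is zero. For each $i$, some cluster contains $m'+1$ of the points chosen for $A_i$, so its subspace is $A_i$. This determines all $k$ subspaces. For $i\ge3$, the cluster of $A_i$ is exactly row $i$. The other two clusters form a connected extension. ∎

### A.3 Proof of Lemma 3.2

We first paint every tile of $U$ in a standard way, and then merge components of $F$.

**Painting.** Write the tile as $[-1,a+1]\times[-1,b+1]$ with $a,b\ge8$. Its boundary is the *frame* and stays fixed. The *rim* is the boundary of the interior rectangle $[0,a]\times[0,b]$. Paint the rim red and everything inside it blue.

We adjust each corner of the rim as follows, described for $(0,0)$. If $(0,-1)$ and $(-1,0)$ are both red, do nothing. Otherwise, by symmetry, assume that $(0,-1)$ is blue. Choose $h\in\{1,2\}$ such that

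$$(-1,h)\text{ is blue}\quad\text{or}\quad(-1,h+1)\text{ is red}.\tag{4}$$

If $h=1$ fails, then $(-1,2)$ is blue and $h=2$ works. Paint the *finger* $(0,0),\dots,(0,h)$ blue, and paint $(1,1),\dots,(1,h+1)$ red.

```
 4   ?  r  b  b  b
 3   ?  r  r  b  b      The case h = 2.
 2   ?  f  r  b  b
 1   ?  f  r  b  b      r = red, b = blue
 0   ?  f  r  r  r      f = finger (blue)
-1   ?  b  ?  ?  ?      ? = frame
    -1  0  1  2  3
```

The four adjustments do not interfere. The red interior vertices form a cycle, and the blue vertices it encloses form the *core*.

**There is no checkerboard.** A square that avoids the rim contains two adjacent core vertices. In a square at a corner of the tile, the rim corner has the same color as one of its frame neighbors. Every other square contains an edge of the rim.

Rim edges are monochromatic, except for the edges $(0,0)(1,0)$ and $(0,h)(0,h+1)$ at the ends of a finger. The two squares at the first of these edges contain the blue edges $(0,0)(0,1)$ and $(0,0)(0,-1)$, respectively. At the second, the inner square contains the red edge $(1,h)(1,h+1)$, and the outer square has a monochromatic edge by (4).

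**Switches.** A *switch* is a vertex with two opposite neighbors of its own color and two of the other color. It *links* the components of $F$ that contain its two bichromatic edges.

Recoloring a switch replaces two opposite edges of a dual $4$-cycle by the other two, so all degrees in $F$ are preserved. Components of $F$ have even degrees and hence no bridges. So if the two linked components are different, recoloring the switch merges them and leaves all other components unchanged.

The edges leaving the core form a dual cycle. We now designate switches that link the other bichromatic edges of the tile to this cycle, directly or in several steps.

1. *Edges between a finger and the red cycle.* They form a dual path. The switch $(1,h)$ links this path to the core.
2. *Edges between a finger vertex $(0,j)$ and a red frame vertex.* If $j=h$, the edge shares a square with an edge of type 1. If $j<h$, then $(0,j)$ is a switch that links it to an edge of type 1.
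3. *Edges between a red rim vertex $v$ and a blue frame vertex.* Here $v$ is not a corner of the rim. If $v$ is adjacent to a finger, the edge shares a square with an edge of type 1. Otherwise, $v$ is a switch that links it to the core.
4. *Frame edges that are not at a blocked corner.* By parity, the square of the tile at such an edge contains another bichromatic edge. That edge has an interior endpoint and is covered above.

**Merging.** Consider the multigraph whose nodes are the components of $F$ and whose edges are the designated switches of all tiles in $U$. Choose a spanning forest.

Two adjacent designated switches have the same color and are consecutive on a rim. Their bichromatic edges share squares, so they link the same components. The forest therefore contains at most one of them.

Hence the chosen switches are pairwise non-adjacent, and each remains a switch when the others are recolored. Recolor them one at a time. Every step merges two components and creates no checkerboard, and the new edges belong to the merged component. At the end, all edges listed above for a tile lie in the component of its core cycle, which we take as $K_T$. ∎
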